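# Repeated Distributed Gaussian Mean Testing: how long does a seed last?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Gaussian mean testing, $n$ users each see a sample from $\mathcal N(\mu,I_d)$ and send $\ell$ bits to a referee, who decides whether $\mu=0$ or $\|\mu\|\ge\varepsilon$. Canonne and Nimitt showed that, for one test, $O(\log(d/\ell))$ shared random bits are as good as infinitely many. We ask how many tests a seed supports when each signal may depend on the earlier verdicts. For $T$ tests and $s$ shared bits in total, we prove that the optimal number of users is
$$\Theta\Big(\min\Big\{\frac d{\varepsilon^4},\frac{d\sqrt{L^*}}{\ell\varepsilon^2}\Big\}\Big),\qquad L^*=\min\Big\{d,\ \max\Big\{\ell,\ \frac{T}{\ln(1+2^s/d)}\Big\}\Big\}.$$
So every seed wears out, but a test can cost far less than one shared bit: at the public-coin sample complexity, one bit pays for about $\ell$ tests.

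## 1 Introduction

Suppose you run the buoy network imagined in [CN26]. Broadcasting to the buoys is difficult, so you gave them a short random seed before deployment. The seed determines the few directions along which they listen. Every hour they report, and your station either raises an alarm or stays silent.

Now suppose the source of the signal can see the alarms. A faint signal that sets one off was probably well aligned with the directions in use, so each verdict says something about the seed. A source that learns the seed can place a strong signal where no buoy listens.

> *For how many tests does a shared seed remain useful, if the signal can react to the outcome of earlier tests?*

**Problem Statement.** Fix $\varepsilon\in(0,1]$ and integers $1\le\ell\le d$, $s\ge0$, $T\ge1$. The $n$ users and the referee share a uniform seed $R\in\{0,1\}^s$. An *environment* knows the protocol, but sees neither the seed nor the messages. Round $t=1,\dots,T$ goes as follows.

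1. The environment chooses any $\mu_t\in\mathbb R^d$, based on the verdicts $V_1,\dots,V_{t-1}$.
2. Each user receives a fresh independent sample from $\mathcal N(\mu_t,I_d)$. It sends $\ell$ bits, computed from $t$, $R$, this sample and fresh private coins.
3. The referee announces $V_t\in\{0,1\}$. It may use $R$, its own private coins and everything it has seen so far.

Round $t$ is an *error* if $\mu_t=0$ and $V_t=1$, or if $\|\mu_t\|\ge\varepsilon$ and $V_t=0$. For a signal of intermediate norm, either verdict is acceptable. Let $n^*$ be the least $n$ for which some protocol errs with probability at most $1/10$ in each round, against every environment. The case $T=1$ is the limited public-coin problem of [CN26].

**Our results.** We determine $n^*$ up to an absolute constant factor.

**Theorem 1.1 (Sample complexity).** *For all $d,\ell,\varepsilon,s,T$ as above,*
$$n^*=\Theta\Big(\min\Big\{\frac d{\varepsilon^4},\frac{d\sqrt{L^*}}{\ell\varepsilon^2}\Big\}\Big),\qquad L^*=\min\Big\{d,\ \max\Big\{\ell,\ \frac{T}{\ln(1+2^s/d)}\Big\}\Big\}.$$

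The term $d/\varepsilon^4$ comes from a known test that needs no seed [SVZ23], and it plays no role when $\varepsilon^2\le\ell/\sqrt d$. For such $\varepsilon$ and for $s\ge2\log_2(2d)$, a seed goes through three phases.

| Number of tests | Order of $n^*$ | Value of the seed |
|---|---|---|
| $T\le\ell s$ | $d/(\sqrt\ell\,\varepsilon^2)$ | as good as unlimited public coins |
| $\ell s\le T\le ds$ | $d\sqrt{T/s}\,/(\ell\varepsilon^2)$ | gain proportional to $\sqrt s$ |
| $T\ge ds$ | $d^{3/2}/(\ell\varepsilon^2)$ | no better than private coins |

The two halves of the theorem are most easily read as bounds on the lifetime of a seed.

**Theorem 1.2 (Recycling the seed).** *If $L\ge\ell$ and $T\le L\ln(1+2^s/d)$, then $n^*=O\big(d\sqrt L/(\ell\varepsilon^2)\big)$.*

**Theorem 1.3 (Exhausting the seed).** *There are absolute constants $c,C>0$ such that the following holds. Let $L=(n\ell\varepsilon^2/d)^2$, and assume $n\le cd/\varepsilon^4$ and $L\le cd$. If an $n$-user protocol makes at most $T/10$ errors in expectation against every environment, then $L\ge c\ell$ and $T\le CL\ln(1+2^s/d)$.*

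Consider the regime where public coins help, namely $\ell\ll d$ and $\varepsilon^2\ll\sqrt\ell$. There, keeping the public-coin rate $O(d/(\sqrt\ell\varepsilon^2))$ for $T$ rounds takes
$$s=\Theta\big(\log(Td/\ell)+T/\ell\big)$$
bits. Running [CN26] with fresh seeds uses $O(T\log(d/\ell))$ bits, and the generic recycling method of [HK18] reduces this to $O(\log(d/\ell)+T)$. For $T=1$, Theorem 1.1 replaces the factor $2^{\Theta(s)}$ in [CN26] by $2^s$ and gives a matching lower bound.

The results are information-theoretic. The matrices in our protocol come from the probabilistic method, and our environment is computationally unbounded. The lower bound uses the fact that users carry nothing but the seed from one round to the next.

**Related work.** For a single test, the private- and public-coin rates are due to [ACT20, SVZ23], and [CN26] interpolates between the two upper bounds. The analogous tradeoff for discrete distributions is in [ACHST20]. We borrow from that paper the idea of hiding a signal from the leading directions of several seeds at once. Our bound on the trace of the Fisher information is that of [BHÖ20].

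Reusing coins on adaptively chosen inputs goes back to [IZ89]. The closest work is that of Hoza and Klivans [HK18] on randomness stewards, which builds on [INW94]. Our recursion in Section 4 follows theirs, with a likelihood ratio in place of a count of the possible answers. They prove that one-query stewards need $\Omega(1)$ bits per round against an opponent who chooses an arbitrary concentrated function of the coins. Our environment chooses only a signal, which is why a smaller cost is possible. The need for randomness in adaptive data analysis is studied in [CKM+26].

Adaptive attacks on linear sketches for the Euclidean norm appear in [HW13, ACS25, CS26], and noisy answers are used as a defence in [HKM+20]. Those attacks target one fixed matrix and count queries in terms of its number of rows. Here the encoders may be nonlinear and may change in every round, and the limited resource is the seed. Correlating a verdict with the second moments of a Gaussian query is an idea from [HW13], and the scale $1/L$ has a counterpart in the gain lemma of [ACS25]. Finally, tracking an entropy of the opponent's posterior is standard in repeated games with limited randomness [NO00, GV02].

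## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants stay fixed. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\Phi$ for the standard normal distribution function. Throughout, $Z\sim\mathcal N(0,I_d)$. The bound $\|\xi\|_{\psi_2}\le u$ means $\mathbb Ee^{\xi^2/u^2}\le2$.

**Simplification.** By fixing its coins, we may assume that the environment is deterministic.

We use the following standard facts; see [Ver18, Pet95, BLM13, Vad12].

**Lemma 2.1.**

1. *(Concentration on the sphere.) If $F$ is $1$-Lipschitz and $w$ is uniform on the unit sphere of $\mathbb R^k$, then $\|F(w)-\mathbb EF(w)\|_{\psi_2}\le C/\sqrt k$.*
2. *(Berry–Esseen and Rosenthal.) Let $W_i$ be independent and centered, with $v^2=\sum\mathbb EW_i^2$ and $m_3=\sum\mathbb E|W_i|^3$. Then $\mathbb E|\sum W_i|^3\le C(v^3+m_3)$. If $v>0$, then also $\sup_u|\Pr[\sum W_i\le u]-\Phi(u/v)|\le Cm_3/v^3$.*
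3. *(Poincaré and Bessel.) For Lipschitz $F$, $\operatorname{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|^2$. For every square-integrable $\xi$, $\|\mathbb E[\xi Z]\|^2\le\mathbb E\xi^2$ and $\|\mathbb E[\xi(ZZ^\top-I)]\|_F^2\le2\,\mathbb E\xi^2$.*
4. *(Expander mixing.) For every $k$ and $\theta\in(0,1/2]$ there are $j=O(\log(1/\theta))$ and $\Gamma:\{0,1\}^k\times\{0,1\}^j\to\{0,1\}^k$ such that, for uniform $(z,y)$ and all $[0,1]$-valued $F,F'$,*
$$\big|\mathbb E[F(z)F'(\Gamma(z,y))]-\mathbb EF(z)\,\mathbb EF'(z)\big|\le\theta.$$

**The sign test.** Each round of our protocol runs the test of [ACT20, CN26], followed by a small random flip.

> **Algorithm 1.** The parameters are a multiple $L\le d$ of $\ell$, an integer $N\ge2$, and a matrix $U\in\mathbb R^{L\times d}$ with orthonormal rows. There are $NL/\ell$ users.
>
> 1. Split $[L]$ into blocks of $\ell$ coordinates, and assign $N$ users to each block.
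> 2. A user with sample $X$ sends the signs of the coordinates of $UX$ in its block.
> 3. The referee computes the sum $S_i$ of the $N$ signs for each coordinate $i$, and sets $W=\sum_{i}(S_i^2-N)/\sqrt{2LN(N-1)}$.
> 4. It announces $\mathbf 1\{W>2\}$, flipped with probability $0.01$ using its private coins.

Let $p_U(\mu)$ be the probability that the verdict is $1$. Put $b(u)=2\Phi(u)-1$, applied to vectors coordinatewise, and
$$\lambda(y)=y^2\sqrt{\frac{N(N-1)}{2L}},\qquad\Psi(y)=0.01+0.98\,\Phi(\lambda(y)-2).$$
We need to know $p_U$ accurately at every signal, including those for which both verdicts are acceptable. The next lemma is proved in Appendix A.

**Lemma 2.2.** *For all $U$ and $\mu$, $\;\big|p_U(\mu)-\Psi(\|b(U\mu)\|)\big|\le C/\sqrt L$.*

**Private coins.** A test that uses no seed can be repeated for any number of rounds. Hence [SVZ23, Theorem 3.2], with one sample per machine, gives the following.

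**Theorem 2.3 ([SVZ23]).** *For all $s$ and $T$, $\;n^*=O\big(\min\{d/\varepsilon^4,\ d^{3/2}/(\ell\varepsilon^2)\}\big)$.*

## 3 Quiet families of projections

For one test, a random projection only has to keep a fair share of the signal. To reuse it, we need the law of the verdict to be almost independent of which projection was drawn. This section constructs families with that property.

Fix a multiple $L$ of $\ell$ with $2\le L\le d$, and set $N=\lceil C_1d/(\varepsilon^2\sqrt L)\rceil$ for a large constant $C_1$. Algorithm 1 then has $O(d\sqrt L/(\ell\varepsilon^2))$ users. Let $U$ consist of the first $L$ rows of a Haar orthogonal matrix. For any unit vector $w$, define
$$h(\alpha)=\mathbb E\|b(\alpha Uw)\|,\qquad g(\mu)=\Psi(h(\|\mu\|)).$$
The function $h$ is continuous and nondecreasing. We think of $g$ as an ideal referee whose verdict does not depend on any seed.

By Paley–Zygmund, each coordinate of $Uw$ has magnitude at least $1/(2\sqrt d)$ with probability at least $3/16$. Comparing the Euclidean norm on $\mathbb R^L$ with the $\ell_1$ norm gives
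$$h(\alpha)\ge c\alpha\sqrt{L/d}\qquad(0\le\alpha\le\sqrt d).\tag{1}$$
For large $C_1$ it follows that $\lambda(h(\alpha))\ge4\alpha^2/\varepsilon^2$ in this range. Therefore
$$g(0)\le0.04,\qquad g(\mu)\ge0.96\ \text{ if }\|\mu\|\ge\varepsilon,\qquad g(\mu)\ge0.99-L^{-1/2}\ \text{ if }\|\mu\|\ge\sqrt d.\tag{2}$$

**Definition 3.1 (Quiet family).** Matrices $U_1,\dots,U_K\in\mathbb R^{L\times d}$ with orthonormal rows form a *$C_2$-quiet family* if, for every $\mu\in\mathbb R^d$, there are $a_x(\mu),e_x(\mu)\ge0$ with
$$L\big(p_{U_x}(\mu)-g(\mu)\big)^2=a_x(\mu)+e_x(\mu),\qquad\frac1K\sum_x\exp\frac{a_x(\mu)}{C_2}\le4,\qquad\sum_xe_x(\mu)\le C_2d.$$

The terms $a_x$ describe ordinary fluctuations. The terms $e_x$ allow for a signal in the common kernel of about $d/L$ of the matrices.

To control both at once, we use the following norm on $\mathbb R^K$:
$$\|v\|_*=\max_{\emptyset\ne I\subseteq[K]}\frac{\|v_I\|}{\sqrt{d+|I|\ln(eK/|I|)}}.$$
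It is monotone in the absolute values of the coordinates, and the all-ones vector has norm at most $1$. Appendix A proves the following by chaining.

**Lemma 3.2.** *Let $v_1,\dots,v_K$ be independent random continuous functions on the unit sphere of $\mathbb R^d$. Suppose $\|v_x(w)\|_{\psi_2}\le1$ and $\|v_x(w)-v_x(w')\|_{\psi_2}\le\|w-w'\|$ for all $x,w,w'$. Then $\sup_w\|v(w)\|_*\le C$ with probability at least $1-e^{-2d}$.*

**Lemma 3.3 (Existence).** *There is an absolute constant $C_2$ such that $C_2$-quiet families exist for every $K\ge1$.*

*Proof.* Let $U_x$ be the first $L$ rows of $O_x$, where $O_1,\dots,O_K$ are independent Haar orthogonal matrices.

*One radius.* Fix $\alpha\in(0,\sqrt d]$. The function $F(y)=\frac{\sqrt d}\alpha\|b(\alpha y_{[1:L]})\|$ is $\sqrt d$-Lipschitz. By Lemma 2.1(1), the variable $v_x(w)=F(O_xw)-\mathbb EF(O_xw)$ has $\psi_2$ norm at most $C$.

For the increments we use an argument of Schechtman [Sch06]. The vectors $w^\pm=(w\pm w')/2$ are orthogonal. Given $O_xw^+$, the vector $y=O_xw^-$ is uniform on the sphere of radius $\|w^-\|$ in a subspace of dimension at least $d-1$. The difference
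$$v_x(w)-v_x(w')=F(O_xw^++y)-F(O_xw^+-y)$$
is odd and $2\sqrt d$-Lipschitz in $y$. Its $\psi_2$ norm is therefore at most $C\|w-w'\|$. Lemma 3.2 gives $\sup_w\|v(w)\|_*\le C$, except with probability $e^{-2d}$.

Since $\Psi(y)$ and $y\Psi'(y)$ are bounded by absolute constants, $|\Psi(y)-\Psi(y')|\le C|y/y'-1|$ for $y\ge0$ and $y'>0$. Together with (1), this gives
$$\big|\Psi(\|b(\alpha U_xw)\|)-\Psi(h(\alpha))\big|\le C|v_x(w)|/\sqrt L.\tag{3}$$

*All radii.* Choose $0=\alpha_0<\dots<\alpha_q=\sqrt d$, with $q\le\sqrt L+1$, so that $\Psi\circ h$ grows by at most $L^{-1/2}$ between consecutive radii. Since $qe^{-2d}<1$, we can fix matrices for which the bound on $\sup_w\|v(w)\|_*$ holds at $\alpha_1,\dots,\alpha_q$. At $\alpha_0$, the left side of (3) vanishes.

Both terms on the left of (3) are nondecreasing in $\alpha$. Their distance at any $\alpha\le\sqrt d$ is thus at most $L^{-1/2}$ plus the sum of their distances at the two neighbouring radii. For $\alpha>\sqrt d$ the same holds with $\alpha_q$ alone, by (2) and $\Psi\le0.99$. With Lemma 2.2, we conclude that for every $\mu$ the vector
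$$u=\sqrt L\,\big(p_{U_x}(\mu)-g(\mu)\big)_{x\in[K]}$$
satisfies $\|u\|_*\le C'$ for an absolute constant $C'$.

*Splitting.* Sort the coordinates of $u$ by decreasing magnitude. Let $k_0$ be the largest $k\le K$ with $k\ln(eK/k)\le d$, or $0$ if there is none. The first $k_0$ squared coordinates sum to at most $2C'^2d$, and we assign them to $e$. For $k>k_0$, the $k$-th squared coordinate is at most $2C'^2\ln(eK/k)$, and we assign it to $a$. With $C_2=4C'^2$,
$$\frac1K\sum_x\exp(a_x/C_2)\le\frac1K\sum_{k=1}^K\sqrt{eK/k}\le2\sqrt e\le4.\qquad\blacksquare$$

## 4 Recycling the seed

This section proves Theorem 1.2. We first show that one member of a large enough quiet family lasts for $\Omega(L)$ rounds. We then pass to further members at an amortized cost of $O(1)$ bits each.

Fix a quiet family whose size $K$ is a power of two. A *schedule* of length $m$ maps a uniform bit string $z$ to indices $x_1,\dots,x_m\in[K]$. In round $t$, the parties run Algorithm 1 with $U_{x_t}$.

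For a given environment, let $\mathbb P$ be the law of $z$ and the verdicts. Let $\mathbb Q$ be the ideal law, under which the verdicts are independent of $z$ and $V_t=1$ has conditional probability $g(\mu_t)$. Write $\Lambda=d\mathbb P/d\mathbb Q$. By (2), each round is an error with $\mathbb Q$-probability at most $0.04$.

**Definition 4.1.** A schedule is *$(A,\gamma,\delta)$-safe* if the following two conditions hold for every environment.

- Some event $\mathcal E$ satisfies $\mathbb P(\mathcal E^c)\le\gamma$ and $\mathbb E_{\mathbb P}[\Lambda\mathbf 1_{\mathcal E}]\le A$.
- Each round is an error with $\mathbb P$-probability at most $\delta$.

**Lemma 4.2 (One block).** *There is an absolute constant $\beta\in(0,1)$ such that, for $m\le\beta L$, using a single uniform $x\in[K]$ for $m$ rounds is $(2,\gamma,0.05+\gamma)$-safe, with $\gamma=C\sqrt{md/(KL)}$.*

*Proof.* Work under $\mathbb Q$, with the filtration generated by $x,V_1,\dots,V_t$. The quantities
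$$\Delta_t=p_{U_x}(\mu_t)-g(\mu_t),\qquad a_t=a_x(\mu_t),\qquad e_t=e_x(\mu_t)$$
are predictable. The likelihood ratio after $t$ rounds satisfies
$$\Lambda_t=\Lambda_{t-1}(1+\Delta_t\zeta_t),\qquad\zeta_t=\frac{V_t-g(\mu_t)}{g(\mu_t)(1-g(\mu_t))}.$$
Here $\zeta_t$ is conditionally centered and $|\zeta_t|\le100$. The conditional mean of $(1+\Delta_t\zeta_t)^4$ is thus at most $1+C\Delta_t^2$. Hence $\Lambda_t^4\exp(-C\sum_{j\le t}\Delta_j^2)$ is a supermartingale.

Let $\tau$ be the largest $t\in\{0,\dots,m\}$ with $\sum_{j\le t}e_j\le\beta L$. By predictability, $\tau$ is a stopping time. Cauchy–Schwarz and convexity give
$$(\mathbb E_{\mathbb Q}\Lambda_\tau^2)^2\le\mathbb E_{\mathbb Q}\exp\Big(C\sum_{t\le\tau}\Delta_t^2\Big)\le\frac{e^{C\beta}}m\sum_{t\le m}\mathbb E_{\mathbb Q}\exp(C\beta a_t)\le e^{C\beta}\,4^{CC_2\beta}.$$
The last step holds when $CC_2\beta\le1$, by quietness and the independence of $\mu_t$ and $x$ under $\mathbb Q$. Choose $\beta$ so small that $\mathbb E_{\mathbb Q}\Lambda_\tau^2\le1+10^{-4}$.

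Take $\mathcal E=\{\tau=m\}$. Then $\mathbb E_{\mathbb P}[\Lambda\mathbf 1_{\mathcal E}]\le\mathbb E_{\mathbb Q}\Lambda_\tau^2\le2$. By Markov's inequality, $\mathbb Q(\mathcal E^c)\le C_2md/(\beta KL)$, so
$$\mathbb P(\mathcal E^c)=\mathbb E_{\mathbb Q}[\Lambda_\tau\mathbf 1_{\mathcal E^c}]\le2\sqrt{\mathbb Q(\mathcal E^c)}\le\gamma.$$
Finally, every event $\mathcal F$ satisfies
$$\mathbb P(\mathcal F)\le\gamma+\mathbb Q(\mathcal F)+\mathbb E_{\mathbb Q}|\Lambda_\tau-1|\le\gamma+\mathbb Q(\mathcal F)+0.01.$$
Apply this to the event that a given round is an error. $\blacksquare$

**Lemma 4.3 (Doubling).** *Let $A\ge2$ and $\eta\in(0,1/2]$. An $(A,\gamma,\delta)$-safe schedule yields a $(2A^2,\,2\gamma+3\eta,\,\delta+\gamma+2\eta)$-safe schedule of twice the length, using $O(\log(A/\eta))$ more bits.*

*Proof.* Put $H=A/\eta$, and take $\Gamma$ from Lemma 2.1(4) with $\theta=\eta/H^3$. Run the schedule with seed $z$, and then again with seed $z'=\Gamma(z,y)$, where $y$ consists of the new bits.

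Let $V$ and $V'$ be the verdicts of the two halves. Each value of $V$ determines an environment for the second half. The likelihood ratio factors as $\Lambda=\Lambda_1(z,V)\Lambda_2(z',V,V')$. For $i=1,2$, let $\mathcal E_i$ be the event that Definition 4.1 provides for half $i$, intersected with $\{\Lambda_i\le H\}$. When that half has a fresh uniform seed, $\mathcal E_i$ fails with probability at most $\gamma+\eta$, by Markov's inequality.

Let $\mathbb P^*$ be the law obtained by drawing $z'$ independently and uniformly. If $u(z,V)$ and $w(z',V,V')$ take values in $[0,1]$ and $u$ vanishes outside $\mathcal E_1$, then
$$\big|\mathbb E_{\mathbb P}[uw]-\mathbb E_{\mathbb P^*}[uw]\big|\le\theta H.\tag{4}$$
Indeed, both expectations have the form $\sum_V\mathbb Q(V)\,\mathbb E[F_V(z)F'_V(z')]$. Here $F_V=\Lambda_1u\in[0,H]$, and $F'_V(z')\in[0,1]$ is the conditional mean of $w$ given $z'$ and $V$. So (4) follows from expander mixing.

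Taking $u=\mathbf 1_{\mathcal E_1}$ gives $\mathbb P(\mathcal E_1\cap\mathcal E_2^c)\le\gamma+2\eta$. Thus $\mathcal E=\mathcal E_1\cap\mathcal E_2$ fails with probability at most $2\gamma+3\eta$. The same $u$ shows that a round of the second half is an error with probability at most $(\gamma+\eta)+\delta+\eta$. Taking $u=\Lambda_1\mathbf 1_{\mathcal E_1}/H$ and $w=\Lambda_2\mathbf 1_{\mathcal E_2}/H$ gives
$$\mathbb E_{\mathbb P}[\Lambda\mathbf 1_{\mathcal E}]\le A^2+\theta H^3\le2A^2.\qquad\blacksquare$$

**Theorem 4.4 (Theorem 1.2, restated).** *If $L\ge\ell$ and $T\le L\ln(1+2^s/d)$, then $n^*=O\big(d\sqrt L/(\ell\varepsilon^2)\big)$.*

*Proof.* Let $C_4\ge2/\beta$ be a constant to be chosen, and replace $L$ by $\ell\lceil C_4L/\ell\rceil$. This changes the claimed bound by a constant factor. With $u=T/L$, the hypothesis now implies
$$2^s/d\ge e^{C_4u}-1.\tag{5}$$
If $L>d$, Theorem 2.3 suffices, so assume $L\le d$.

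Let $m=\min\{T,\lfloor\beta L\rfloor\}$, and let $B=2^k\ge1$ be the least power of two with $Bm\ge T$. Then $B=O(1+u)$. Put $\eta=1/(80B)$. Choose a power of two $K=\Theta(B^2md/L)$ for which Lemma 4.2 gives a $(2,\eta,0.05+\eta)$-safe schedule of length $m$.

By induction, $i$ applications of Lemma 4.3 give a schedule of length $2^im$ that is
$$\big(\tfrac12\,4^{2^i},\ \ (2^{i+2}-3)\eta,\ \ 0.05+2^{i+2}\eta\big)\text{-safe}.$$
For $i=k$, it covers $T$ rounds with error probability at most $1/10$ in each. Its seed length is
$$s'=\log_2K+\sum_{i<k}O\big(2^i+\log(80B)\big)\le\log_2(md/L)+O(B).$$
Thus $2^{s'}/d\le\min\{1,u\}\,e^{C_3(1+u)}$, for a constant $C_3$ that does not depend on $C_4$. This is at most $ue^{2C_3}$ if $u\le1$, and at most $e^{2C_3u}$ if $u\ge1$. For large $C_4$, both are at most the right side of (5), so $s'\le s$. $\blacksquare$

## 5 What one verdict reveals

We turn to the lower bound. From now on, write
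$$\kappa=n\ell\varepsilon^2/d.$$
A *response* is a function $p(\mu)=\mathbb Ef(Y_1,\dots,Y_n)$, where $f$ takes values in $[0,1]$ and the $Y_k$ are independent, possibly randomized, $\ell$-bit encodings of samples from $\mathcal N(\mu,I_d)$. It describes one round for one value of the seed. The *margin* of a response, or of a mixture of responses, is
$$\operatorname{mar}(p)=\inf_{\|\mu\|\ge\varepsilon}p(\mu)-p(0).$$

We use the communication constraint only through the next lemma, proved in Appendix A. The matrix $J$ in it is the Fisher information of the messages.

**Lemma 5.1.** *Every response $p$ is smooth, with bounded derivatives. There is a smooth positive semidefinite matrix function $J$ such that, at every $\mu$:*

- *(a) $J\preceq nI$ and $\operatorname{tr}J\le2n\ell$;*
- *(b) $\sum_i\|\partial_iJ\|_F^2\le(10n\ell)^2$;*
- *(c) $\operatorname{tr}(M^\top\nabla^2p\,M)\le\|M^\top JM\|_F+\sqrt{nd}\,\|M\|_{\rm op}^2$ for every $d\times d$ matrix $M$.*

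The first consequence is that a few seeds can all be blinded by the same signal.

**Lemma 5.2 (Blinding).** *Let $c_1=10^{-6}$ and $n\le c_1d/\varepsilon^4$. Let $\bar p$ be a mixture of $q$ responses. If $q\kappa^2\le c_1d$ or $\kappa^2\le c_1\ell$, then $\operatorname{mar}(\bar p)\le1/100$.*

*Proof.* Suppose not. Then $\bar p(\mu)-\|\mu\|^2/(100\varepsilon^2)$ is larger on the sphere of radius $\varepsilon$ than at the origin. It therefore has a local minimum at some $\mu_0$ inside the ball, where $\nabla^2\bar p(\mu_0)\succeq I/(50\varepsilon^2)$. Let $J_1,\dots,J_q$ be the matrices of Lemma 5.1 at $\mu_0$.

Each $J_r$ has at most $d/(2q)$ eigenvalues above $4n\ell q/d$. Let $Q$ project onto the orthogonal complement of all the corresponding eigenvectors. Then $\operatorname{rank}Q\ge d/2$ and $\|QJ_rQ\|_F^2\le8n^2\ell^2q/d$ for every $r$. Apply (c) with $M=Q$, average over $r$, and multiply by $\varepsilon^2/d$. This gives
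$$\tfrac1{100}\le\kappa\sqrt{8q/d}+\sqrt{n\varepsilon^4/d},$$
which is false if $q\kappa^2\le c_1d$.

Taking $M=I$ instead, and using $\|J_r\|_F\le n\sqrt{2\ell}$, gives $\frac1{50}\le\kappa\sqrt{2/\ell}+\sqrt{n\varepsilon^4/d}$. This is false if $\kappa^2\le c_1\ell$. $\blacksquare$

The main step of the lower bound holds however many seeds there are: a useful verdict must depend on the seed.

**Lemma 5.3 (Leakage).** *There is a constant $c_2\in(0,c_1]$ such that the following holds when $n\le c_2d/\varepsilon^4$ and $\kappa^2\le c_2d$. If a finite mixture $\bar p=\mathbb E_rp_r$ of responses has margin at least $1/10$, then for some $\mu$,*
$$\operatorname{Var}_r\,p_r(\mu)\ge c/\kappa^2.$$

The proof finds a Gaussian law for $\mu$ under which the averaged Hessian of $\bar p$ is spread over many directions. A single response can obtain its share of the trace from only about $\kappa^2$ directions, so it must differ from the mixture.

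*Proof.* Choose $C_5$ such that $\Pr[\chi_k^2<2k/C_5]\le0.01$ for all $k\ge1$, and put $\sigma^2=C_5\varepsilon^2/d$.

*Step 1: choosing the law.* Let $G(X)=\mathbb E\bar p(\sigma X^{1/2}Z)$. Among symmetric matrices with $0\preceq X\preceq I$, let $X$ minimize
$$G(X)-\frac1{20d}\operatorname{tr}X^{1/4}.$$
Comparison with the zero matrix gives $G(X)\le\bar p(0)+0.05$.

If at least $d/2$ eigenvalues of $X$ were equal to $1$, we would have $\|\sigma X^{1/2}Z\|\ge\varepsilon$ with probability at least $0.99$. The margin would then force $G(X)\ge\bar p(0)+0.09$, a contradiction.

Moreover, $X$ is nonsingular. Otherwise, take a unit vector $v$ in its kernel. Adding $tvv^\top$ changes $G$ by $O(t)$ as $t\downarrow0$, by Taylor's formula, and increases $\operatorname{tr}X^{1/4}$ by $t^{1/4}$. This contradicts minimality.

So more than $d/2$ eigenvalues lie in $(0,1)$. Since $\sum_{j\ge0}2^{-j}d/4=d/2$, there is a scale $\rho=16^{-j}$ such that at least $\rho^{1/4}d/4$ eigenvalues lie in $[\rho/16,\rho)$. Let $\Pi$ be the projection onto their eigenvectors. Define
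$$\mu=\sigma X^{1/2}Z,\qquad M=\sigma X^{1/2}\Pi,\qquad A_r=M\,\mathbb E_\mu[\nabla^2p_r(\mu)]\,M,\qquad\bar A=\mathbb E_rA_r.$$
The matrix $M$ is symmetric, and $\|M\|_{\rm op}^2\le\sigma^2\rho$.

*Step 2: the Hessian of the mixture.* For symmetric $\Delta=\Pi\Delta\Pi$, the matrix $X+t\Delta$ is feasible for small $t$ of either sign. By the heat equation, stationarity at $t=0$ reads
$$\frac{\sigma^2}2\operatorname{tr}\big(\Delta\,\mathbb E_\mu\nabla^2\bar p(\mu)\big)=\frac1{80d}\operatorname{tr}(\Delta X^{-3/4}).$$
Hence $\bar A=X^{1/4}\Pi/(40d)$. In particular,
$$\operatorname{tr}\bar A\ge\sqrt\rho/320,\qquad\|\bar A\|_F^2\le1/d.\tag{6}$$

*Step 3: the Hessian of one response.* Fix $r$, and let $\tilde J=M\,\mathbb E_\mu[J_r(\mu)]\,M$. By (a), $\operatorname{tr}\tilde J\le2C_5\rho\kappa$. Let $P$ project onto the eigenvectors of $\tilde J$ with eigenvalue above $1/(2\cdot1280^2C_5\kappa)$, and let $Q=I-P$. Then
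$$\operatorname{rank}P\le C\rho\kappa^2,\qquad\|Q\tilde JQ\|_F\le\sqrt\rho/1280.$$
By (b) and the Poincaré inequality, $\mathbb E_\mu\|J_r-\mathbb E_\mu J_r\|_F\le10n\ell\sigma$. Applying (c) to the matrix $MQ$ and averaging over $\mu$, we get
$$\operatorname{tr}(QA_rQ)\le\frac{\sqrt\rho}{1280}+\sigma^2\rho\big(10n\ell\sigma+\sqrt{nd}\big)\le\frac{\sqrt\rho}{1280}+C\rho\Big(\frac{\varepsilon\kappa}{\sqrt d}+\sqrt{\frac{n\varepsilon^4}d}\Big).$$
Since $\varepsilon,\rho\le1$, this is at most $\sqrt\rho/640$ when $c_2$ is small. Also, $\operatorname{tr}(PA_r)\le\sqrt{\operatorname{rank}P}\,\|A_r\|_F$. Therefore
$$\operatorname{tr}A_r\le C\sqrt\rho\,\kappa\,\|A_r\|_F+\sqrt\rho/640.$$

*Step 4: comparison.* Averaging over $r$ and using (6) gives $\mathbb E_r\|A_r\|_F\ge c'/\kappa$, where $c'>0$ does not depend on $c_2$. For $c_2\le c'^2/2$, we obtain
$$\mathbb E_r\|A_r-\bar A\|_F^2\ge\frac{c'^2}{\kappa^2}-\frac1d\ge\frac{c'^2}{2\kappa^2}.$$
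Gaussian integration by parts shows that
$$A_r-\bar A=\Pi\,\mathbb E_Z\big[(p_r-\bar p)(\mu)\,(ZZ^\top-I)\big]\,\Pi.$$
By Lemma 2.1(3), $\|A_r-\bar A\|_F^2\le2\,\mathbb E_\mu(p_r(\mu)-\bar p(\mu))^2$. Thus $\mathbb E_\mu\operatorname{Var}_rp_r(\mu)\ge c'^2/(4\kappa^2)$, and some value of $\mu$ does at least as well as the average. $\blacksquare$

## 6 Exhausting the seed

Our environment keeps a posterior distribution on the seed. It uses Lemma 5.3 when the posterior is diffuse, and Lemma 5.2 when most of the mass lies on $O(d)$ likely values. Throughout this section, put
$$K=2^s,\qquad D=10\min\{K,d\}.$$

**Lemma 6.1 (A revealing signal).** *Suppose $n\le c_2d/\varepsilon^4$ and $c_1\le\kappa^2\le c_2d$. Let $\pi$ be a distribution on $[K]$, and let the mixture $\bar p=\sum_r\pi_rp_r$ of responses have margin at least $1/2$. Then for some $\mu$,*
$$\sum_r\min\{D\pi_r,1\}\,\big(p_r(\mu)-\bar p(\mu)\big)^2\ge cd/\kappa^2.\tag{7}$$

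*Proof.* We start with an observation. Suppose another mixture $\bar p_\nu=\mathbb E_{r\sim\nu}p_r$ has margin below $1/10$. Then $|\bar p_\nu-\bar p|\ge1/5$ either at the origin or at a signal witnessing this small margin. At that point,
$$\mathbb E_{r\sim\nu}(p_r-\bar p)^2\ge1/25.\tag{8}$$
Call $r$ *light* if $\pi_r<1/D$, and *heavy* otherwise.

**Case 1: the light seeds have mass at least $1/10$.** Then $K/D>1/10$, so $D=10d$. Let $\nu$ be $\pi$ conditioned on the light seeds. The left side of (7) is at least $d\,\mathbb E_\nu(p_r-\bar p)^2$. If $\bar p_\nu$ has margin at least $1/10$, apply Lemma 5.3, noting that $\mathbb E_\nu(p_r-\bar p)^2\ge\operatorname{Var}_\nu p_r$. Otherwise apply (8) and $\kappa^2\ge c_1$.

**Case 2: the light seeds have mass below $1/10$.** Let $q=\lfloor c_1d/\kappa^2\rfloor\ge c_1d/(2\kappa^2)$. If there were at most $q$ heavy seeds, Lemma 5.2 applied to them would give $\operatorname{mar}(\bar p)\le1/100+1/10$, which is false. So we may take $\nu$ uniform on $q$ heavy seeds. By Lemma 5.2 and (8), the left side of (7) is at least $q/25$ at some point. $\blacksquare$

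Shannon entropy would give $s$ in place of $\ln(1+2^s/d)$ in the final bound. We use instead the potential
$$\Xi(\pi)=\sum_r\varphi(D\pi_r),\qquad\varphi(y)=(1+y)\ln(1+y)-y\ln y\ge0.$$

**Lemma 6.2 (Potential).** *The uniform distribution has $\Xi\le Cd\ln(1+K/d)$. Moreover, let $r\sim\pi$, let a bit equal $1$ with probability $p_r$, and let $\pi'$ be the posterior given this bit. Then, with $\bar p=\sum_r\pi_rp_r$,*
$$\mathbb E\,\Xi(\pi')\le\Xi(\pi)-\frac18\sum_r\min\{D\pi_r,1\}(p_r-\bar p)^2.$$

*Proof.* We have $\varphi(y)\le y(1+\ln(1+1/y))$. The uniform distribution thus has $\Xi\le D(1+\ln(1+K/D))$. This is $O(K)$ if $K\le d$, and $O(d\ln(1+K/d))$ otherwise, which proves the first claim.

For the second, we may assume $0<\bar p<1$. Let $\omega(\xi)=(\xi-1)^2/(\xi+1)$, so that $\omega''(\xi)=8/(1+\xi)^3$. For $y,\xi>0$,
$$-\frac{\partial^2}{\partial\xi^2}\varphi(y\xi)=\frac y{\xi(1+y\xi)}\ge\frac{\min\{y,1\}}{2(1+\xi)^3}.$$
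Hence $\varphi(y\xi)+\frac1{16}\min\{y,1\}\,\omega(\xi)$ is concave in $\xi$. For each $r$ with $\pi_r>0$, apply Jensen's inequality with $y=D\pi_r$ and $\xi=\pi'_r/\pi_r$. Here $\mathbb E\xi=1$ and
$$\mathbb E\,\omega(\xi)=(p_r-\bar p)^2\Big(\frac1{p_r+\bar p}+\frac1{2-p_r-\bar p}\Big)\ge2(p_r-\bar p)^2.$$
Summing over $r$ gives the claim. $\blacksquare$

**Theorem 6.3 (Theorem 1.3, restated).** *Suppose $n\le c_2d/\varepsilon^4$ and $\kappa^2\le c_2d$. If a protocol makes at most $T/10$ errors in expectation against every environment, then $\kappa^2\ge c_1\ell$ and $T\le C\kappa^2\ln(1+2^s/d)$.*

*Proof.* We define a deterministic environment round by round. Condition on the past verdicts, and let $\pi$ be the posterior of $R$. For $r$ in its support, let $p_r(\mu)$ be the probability that the next verdict is $1$, given $R=r$, if the next signal is $\mu$.

Each $p_r$ is a response. Indeed, given $R=r$ and the past verdicts, the referee's memory is independent of the new Gaussian noise and of the users' new coins. Its law does not depend on the signal about to be chosen. We can therefore average it into the function $f$.

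Let $\bar p=\sum_r\pi_rp_r$. The environment makes one of two moves.

- If $\operatorname{mar}(\bar p)<1/2$, some $\mu$ with $\|\mu\|\ge\varepsilon$ has $\bar p(0)+1-\bar p(\mu)>1/2$. One of the signals $0$ and $\mu$ causes an error with probability above $1/4$, and the environment plays it.
- Otherwise, it plays the signal given by Lemma 6.1.

If $\kappa^2\le c_1\ell$, Lemma 5.2 shows that the first move is always available, which contradicts the error bound. So $\kappa^2>c_1\ell$, and Lemma 6.1 applies.

The error bound allows at most $4T/10$ moves of the first kind in expectation. There are thus at least $6T/10$ of the second kind in expectation. By Lemma 6.2, no move increases the expected potential, and each move of the second kind decreases it by at least $cd/\kappa^2$. Since $\Xi\ge0$,
$$\frac{6T}{10}\cdot\frac{cd}{\kappa^2}\le Cd\ln(1+2^s/d).\qquad\blacksquare$$

## 7 Combining the bounds: Theorem 1.1

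**Theorem 7.1 (Theorem 1.1, restated).** *With $L^*=\min\{d,\max\{\ell,T/\ln(1+2^s/d)\}\}$,*
$$n^*=\Theta\big(\min\{d/\varepsilon^4,\ d\sqrt{L^*}/(\ell\varepsilon^2)\}\big).$$

*Proof.* Theorem 2.3 gives the upper bound $O(d/\varepsilon^4)$, and also the other upper bound when $L^*=d$. When $L^*<d$, apply Theorem 4.4 with $L=L^*$.

For the lower bound, consider a valid protocol with $n\le c_2d/\varepsilon^4$ users. Either $\kappa^2>c_2d$, or Theorem 6.3 gives $\kappa^2\ge c\max\{\ell,T/\ln(1+2^s/d)\}$. In both cases $\kappa^2\ge cL^*$, that is, $n=\Omega(d\sqrt{L^*}/(\ell\varepsilon^2))$. $\blacksquare$

**Remark 7.2.** If every user has $m\le\varepsilon^{-2}$ samples per round, the theorem holds with $\sqrt m\,\varepsilon$ in place of $\varepsilon$, because the sample mean is sufficient.

## A Deferred Proofs

**Proof of Lemma 2.2.** By adjusting $C$, we may assume $L\ge4^6$. Write $b_i=b((U\mu)_i)$ and $\lambda=\lambda(\|b(U\mu)\|)$. All $NL$ signs are independent, and those for coordinate $i$ have mean $b_i$. It suffices to show that
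$$\big|\Pr[W>2]-\Phi(\lambda-2)\big|\le C/\sqrt L.$$

The quantity $S_i^2-N$ is the sum of the products of all ordered pairs of distinct signs for coordinate $i$. Expanding each sign around its mean gives $\mathbb EW=\lambda$ and
$$v^2:=\operatorname{Var}W=\frac1L\sum_i\Big[(1-b_i^2)^2+2(N-1)b_i^2(1-b_i^2)\Big].$$
Since $N\sum_ib_i^2\le2\lambda\sqrt L$, we have $|v^2-1|\le4\lambda/\sqrt L$.

Write $S_i=Nb_i+\sqrt N\xi_i$. By Hoeffding's inequality, $\mathbb E\xi_i^6\le C$. Also,
$$(S_i^2-\mathbb ES_i^2)/N=2\sqrt Nb_i\xi_i+\xi_i^2-\mathbb E\xi_i^2.$$
The third absolute moments of the centered summands of $W$ therefore add up to
$$m_3\le CL^{-3/2}\Big(L+\big(N\textstyle\sum_ib_i^2\big)^{3/2}\Big)\le C\big(L^{-1/2}+\lambda^{3/2}L^{-3/4}\big).$$

**Case 1: $\lambda\le L^{1/6}$.** Here $v^2\in[1/2,2]$ and $m_3\le C/\sqrt L$. By Berry–Esseen, $\Pr[W>2]$ is within $C/\sqrt L$ of $\Phi((\lambda-2)/v)$. By the mean value theorem, the latter differs from $\Phi(\lambda-2)$ by at most
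$$C|\lambda-2|\,e^{-(\lambda-2)^2/4}\,\lambda/\sqrt L\le C/\sqrt L.$$

**Case 2: $\lambda>L^{1/6}$.** Here $\lambda\ge4$, and the inequalities of Markov and Rosenthal give
$$\Pr[W\le2]\le C\big(1+\lambda^{3/2}L^{-3/4}\big)/\lambda^3\le C/\sqrt L.$$
Likewise, $1-\Phi(\lambda-2)\le C/\lambda^3\le C/\sqrt L$. $\blacksquare$

**Proof of Lemma 3.2.** Let $\xi\in\mathbb R^K$ have independent coordinates of $\psi_2$ norm at most $1$. Then $\Pr[\|\xi_I\|^2>y]\le2^{|I|}e^{-y}$. There are at most $e^{t_k}$ sets of size $k$, where $t_k=k\ln(eK/k)\ge k$. So for $u\ge2$,
$$\Pr[\|\xi\|_*>u]\le\sum_{k=1}^Ke^{2t_k-u^2(d+t_k)}\le e^{-u^2d}.\tag{9}$$

For $j\ge0$, let $\mathcal W_j$ be a $2^{-j}$-net of the sphere of size at most $(3\cdot2^j)^d\le e^{(j+2)d}$, and put $u_j=\sqrt{2j+5}$. Apply (9) with $u_0$ to $v(w)$ for each $w\in\mathcal W_0$. For $j\ge1$, apply it with $u_j$ to $2^{j-1}(v(w)-v(w'))$ for each $w\in\mathcal W_j$, where $w'$ is a nearest point of $\mathcal W_{j-1}$.

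The total failure probability is at most $\sum_{j\ge0}e^{-(j+3)d}\le e^{-2d}$. If nothing fails, telescoping gives $\|v(w)\|_*\le\sum_j2^{1-j}u_j\le C$ on $\bigcup_j\mathcal W_j$. This set is dense in the sphere, and $v$ is continuous. $\blacksquare$

**Proof of Lemma 5.1.** A response is the Gaussian average of a bounded function of the samples, so it is smooth with bounded derivatives.

Consider one user, with sample $\mu+Z$ and message $Y$. Let $P(y)$ be the probability of message $y$, as a function of $\mu$. After discarding messages that are almost never sent, $P(y)>0$ for all $\mu$. Differentiating the Gaussian density gives
$$S(y):=\frac{\nabla P(y)}{P(y)}=\mathbb E[Z\mid Y=y],\qquad H(y):=\frac{\nabla^2P(y)}{P(y)}=\mathbb E[ZZ^\top-I\mid Y=y].$$
For user $k$, put $J^{(k)}=\mathbb E[S(Y)S(Y)^\top]$, and let $J=\sum_kJ^{(k)}$.

**(a)** Jensen's inequality gives $J^{(k)}\preceq I$. It also gives
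$$e^{\|S(y)\|^2}\le\mathbb E\big[e^{\langle S(y),Z\rangle}\mid Y=y\big]\le e^{\|S(y)\|^2/2}/P(y).$$
Thus $\|S(y)\|^2\le2\ln(1/P(y))$. Since $Y$ has entropy at most $\ell\ln2$, we get $\operatorname{tr}J^{(k)}=\mathbb E\|S\|^2\le2\ell$.

**(b)** There are at most $2^\ell$ messages, so $\Pr[\ln(1/P(Y))>\ell+u]\le e^{-u}$. Hence
$$\mathbb E\|S\|^4\le4(\ell^2+2\ell+2)\le20\ell^2.$$
Differentiating $J^{(k)}=\sum_y\nabla P(y)\nabla P(y)^\top/P(y)$ entrywise gives
$$\partial_iJ^{(k)}_{ab}=\mathbb E[H_{ia}S_b]+\mathbb E[H_{ib}S_a]-\mathbb E[S_iS_aS_b].$$
In these expectations we may replace $H$ by $ZZ^\top-I$, and $S_i$ by $Z_i$, because the remaining factors are functions of $Y$. Lemma 2.1(3) then gives
$$\sum_{i,a,b}\big(\mathbb E[H_{ia}S_b]\big)^2\le2\,\mathbb E\|S\|^2\le4\ell,\qquad\sum_{i,a,b}\big(\mathbb E[S_iS_aS_b]\big)^2\le\mathbb E\|S\|^4\le20\ell^2.$$
Therefore $\big(\sum_i\|\partial_iJ^{(k)}\|_F^2\big)^{1/2}\le4\sqrt\ell+\sqrt{20}\,\ell\le10\ell$. The triangle inequality over the users proves (b).

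**(c)** Let $S^{(k)}$ and $H^{(k)}$ be the variables above for user $k$. Differentiating the product law of the messages twice gives $\operatorname{tr}(M^\top\nabla^2p\,M)=\mathbb E[f\cdot(\xi_1+\xi_2)]$, where
$$\xi_1=\sum_{k\ne k'}\langle M^\top S^{(k)},M^\top S^{(k')}\rangle,\qquad\xi_2=\sum_k\operatorname{tr}(M^\top H^{(k)}M).$$
Both variables are centered. By independence,
$$\mathbb E\xi_1^2=2\sum_{k\ne k'}\operatorname{tr}\big(M^\top J^{(k)}M\,M^\top J^{(k')}M\big)\le2\|M^\top JM\|_F^2.$$
Since conditional expectation does not increase variance,
$$\mathbb E\xi_2^2\le n\operatorname{Var}\big(\|M^\top Z\|^2\big)=2n\|MM^\top\|_F^2\le2nd\,\|M\|_{\rm op}^4.$$
Replace $f$ by $f-\frac12\in[-\frac12,\frac12]$ and apply Cauchy–Schwarz. $\blacksquare$
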